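\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\indic}{{\bm 1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\Large\bfseries One Neighbourhood Graph Determines a Fractal Dimension,\\ Down to One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the intrinsic dimension $d$ of a data set, which need not be an integer, can be recovered from the graph that joins observations at distance at most some unknown $\epsilon$.
For Ahlfors regular distributions, a generic embedding and a generic edge density, the answer changes at $d=1/2$, whatever the ambient dimension.
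If $d\ge1/2$, one adjacency matrix suffices: a parameter-free estimator, based on Hamming distances between rows, is consistent as soon as the mean degree diverges.
For polynomially growing degrees its rate is that of the best estimator with access to the points, up to a factor $\log\log n$ at exceptional $d$.
Below $1/2$ no two dimensions can be told apart, even with a second matrix at radius $2\epsilon$.
For distributions of codimension less than one in the plane or in higher dimensions, such as the Sierpinski carpet, the embedding need not be generic.
We also recover local dimensions greater than one without assuming regularity.
\end{abstract}

\section{Introduction}

The intrinsic dimension of a data set governs how far it can be compressed and how fast one can learn from it.
It need not be an integer: attractors of dynamical systems and self-similar sets are the standard examples.
When distances between observations are available, fractional dimensions can be estimated from the correlation integral \citep{GP}, from nearest neighbour distances \citep{PBJD,BP}, or from spanning trees and persistent homology \citep{Sch}; see \citet{survey} for an overview.

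Often we only know which pairs of observations are close.
\citet{SM} model this information as the adjacency matrix $\bm A_\epsilon$ of a neighbourhood graph, and ask for estimators of a possibly fractional dimension that use as little of it as possible.
They compare the numbers of edges in $\bm A_\epsilon$ and $\bm A_{2\epsilon}$, and prove consistency under the assumption that the ratio of the two edge probabilities is close to a known function of $d$, typically $2^d$.
They argue that two matrices are unavoidable, since an unknown radius is confounded with the spread of the data.
They also point out that the statistical limits for this kind of data are unknown.

For integer dimensions one graph can be enough.
\citet{KvL} show this for nearest neighbour graphs, and \citet{ADL} for neighbourhood graphs of a density on $\R^d$.
Both arguments use that a density is almost uniform on a small ball, so that the overlap of neighbouring balls is a known function of $d$.
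There is no such local model for a fractal.
The overlap of two balls depends on the shape of the set as well as on its dimension.
Worse, the spheres of radius $\epsilon$ may run through the gaps of the set, and then the graph records nothing about its fine structure.

In this paper we determine, for generic embeddings, which dimensions a neighbourhood graph reveals.
Let $\bar\Delta$ be the mean degree, and let $\bar H$ be the mean Hamming distance from a row of $\bm A_\epsilon$ to the closest other row.
For every Ahlfors regular distribution of dimension $d>1/2$ we prove the law
\[
\bar H\approx\bar\Delta^{1-1/d},
\]
for sparse and dense graphs alike.
Inverting it gives a consistent estimator for all $d\ge1/2$, which does not need to know $\epsilon$, the distribution or the ambient dimension.
We then show that below $1/2$ the dimension cannot be estimated, even from both $\bm A_\epsilon$ and $\bm A_{2\epsilon}$.
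As far as consistency goes, the second matrix is therefore unnecessary above $1/2$ and insufficient below it.
We are not aware of an earlier consistency result for non-integer dimensions from one neighbourhood graph in a non-parametric model, or of an earlier threshold of this kind.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:role} explains why the radius and the embedding are taken to be generic.
The estimator is defined in Section~\ref{sec:estimator}.
Section~\ref{sec:hamming} gives the asymptotics of $\bar H$.
Section~\ref{sec:consistency} contains the consistency results and a comparison with related work, and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:discussion} lists what remains open.
All proofs are in the Appendix.

\section{Model, Notation, and Statement of the Problem}\label{sec:model}

Let $X_1,\dots,X_n$ be independent with distribution $\mu$ on the closed unit ball of $\R^D$.
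The data are the points $\varphi(X_i)$, where $\varphi$ is an embedding, and we put $r(x,y)=|\varphi(x)-\varphi(y)|$.
We observe only the matrix $\bm A_\epsilon$ with entries
\[
A_{ij}=\indic\{r(X_i,X_j)\le\epsilon\},\qquad i,j=1,\dots,n .
\]
Note that $A_{ii}=1$.
As in \citet{SM}, $p_t(x)=\mu\{y:r(x,y)\le t\}$ is the local connection probability and $p_{t,1}=\int p_t\,d\mu$ is the edge density.

Write $B(x,s)$ for the closed Euclidean ball.
The distribution $\mu$ is \emph{$(d,\Lambda)$-regular}, or Ahlfors regular of dimension $d>0$, if
\begin{equation}\label{eq:regular}
\Lambda^{-1}s^d\le\mu(B(x,s))\le\Lambda s^d,\qquad x\in\supp\mu,\quad 0<s\le1 .
\end{equation}
Then the Hausdorff, box counting and correlation dimensions all equal $d$.
Examples are densities bounded above and below on a compact submanifold, and the natural measures on self-similar sets with the open set condition.
The class is closed under bi-Lipschitz maps, and requires no connectedness, smoothness or self-similarity.

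Let $\Phi_p$ be the set of polynomial maps $\varphi:\R^D\to\R^D$ of degree at most $p$ such that $\varphi(0)=0$ and $\|\varphi'(x)-I\|\le1/2$ for $|x|\le1$, in operator norm.
It is a convex body in the space of coefficients.
Its elements satisfy $\frac12|x-y|\le r(x,y)\le\frac32|x-y|$, so they preserve dimension.
We consider a $(d,\Lambda)$-regular $\mu$ in two settings.
\begin{itemize}
\item[(G)] \emph{Generic embedding.} The map $\varphi$ is random, with a density on $\Phi_2$ bounded by some $\Lambda'$. There is no condition on $d$ or $D$.
\item[(E)] \emph{Euclidean distance.} The map $\varphi$ is the identity, $D\ge2$ and $d>D-1$.
\end{itemize}
In (G) the map $\varphi$ may be uniform on an arbitrarily small neighbourhood of the identity.

The radius is specified through the edge density.
Fix $q_n\in(0,1]$, let $q$ be uniform on $(0,q_n)$, and set
\[
\epsilon=\inf\{t:p_{t,1}\ge q\},\qquad \Delta=nq_n .
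\]
The variables $\varphi$, $q$ and the sample are independent.
The mean degree is of order $\Delta$, and we assume $\Delta\ge3$.
The choice $q_n=1$ gives dense graphs, and $q_n\to0$ gives sparse ones.
The problem is to estimate $d$ from $\bm A_\epsilon$, with $\mu$, $\varphi$, $D$, $q$ and $\epsilon$ unknown.

\section{Role of the Radius and of the Embedding}\label{sec:role}

Some edge densities carry no information.
Take the two-piece Cantor sets with contraction ratios $0.30$ and $0.32$, whose dimensions are about $0.58$ and $0.61$.
Each gap is longer than the two pieces that it separates.
If $\varphi$ is close to the identity and $q=2^{-k}$, both graphs are therefore unions of $2^k$ cliques with the same multinomial sizes.
Drawing $q$ at random avoids such values, and it is the only way in which we restrict the radius.

Some assumption on the metric is also needed.
A metric and its square root give the same graphs, with dimensions that differ by a factor two.
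Euclidean distance is not enough either: Theorem~\ref{thm:impossible}(ii) gives, for any two dimensions below one, distributions on a line whose graphs have the same law.
These examples rely on arithmetic coincidences between distances, which a small quadratic perturbation removes when $d>1/2$.
Statements about almost every embedding are customary in the dimension theory of observed data; see \citet{SY} and \citet{HK}.

\section{Estimation of the Dimension from One Matrix}\label{sec:estimator}

Define
\[
H_{il}=\#\{j:A_{ij}\ne A_{lj}\},\qquad H_i=\min_{l\ne i}H_{il},\qquad
\bar H=\frac1n\sum_{i}H_i,\qquad \bar\Delta=\frac1n\sum_{i\ne j}A_{ij}.
\]
The following heuristic motivates the estimator.
A ball of radius $\epsilon$ holds about $\Delta$ observations, so nearest neighbours are about $\epsilon\Delta^{-1/d}$ apart.
Their rows differ only at observations in a spherical shell of that thickness.
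If distances are spread evenly near $\epsilon$, the shell holds on average a fraction $\Delta^{-1/d}$ of the ball, and $\bar H\approx\Delta^{1-1/d}$.
The sample thus supplies its own second scale.
We set
\begin{equation}\label{eq:estimator}
\hat d_n=\frac{\log\bar\Delta}{\log\bar\Delta-\log\max\{\bar H,\,1/\bar\Delta\}}
\end{equation}
if $\bar\Delta>\max\{1,\bar H\}$, and $\hat d_n=1/2$ otherwise.
There is nothing to tune, and all $H_{il}$ can be read off from the degrees and the matrix $\bm A_\epsilon^2$.

For $d<1$ the prediction is that $\bar H\to0$.
Almost every row then has an exact duplicate, and the dimension is encoded in the number of exceptions.
This also explains the threshold.
Pairs of points form a set of dimension $2d$, so the pairs at distance exactly $\epsilon$ should have dimension $2d-1$.
These are the pairs near which the graph separates nearby points, and their dimension is positive only if $d>1/2$.

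The main difficulty is the lower bound on $\bar H$.
Moving a ball across a gap does not change the row, and the closest row need not belong to a nearby point.

\section{Hamming Distances between Rows and their Asymptotics}\label{sec:hamming}

Put $d_*=\max\{d,1/2\}$.
Let $\ell=\log\Delta$ if $d\le1/2$ or $d$ is an integer, and $\ell=1$ otherwise.

\begin{theorem}\label{thm:hamming}
In setting {\rm(G)} there is a constant $C=C(d,D,\Lambda,\Lambda')$ such that, for $C\ell\le\lambda\le\Delta^{1/C}$, with probability at least $1-C/\lambda$,
\begin{equation}\label{eq:hamming}
\lambda^{-C}\le\frac{\bar\Delta}{\Delta}\le\lambda^C
\qquad\text{and}\qquad
\lambda^{-C}\le\frac{\max\{\bar H,1/\bar\Delta\}}{\Delta^{1-1/d_*}}\le\lambda^C .
\end{equation}
In setting {\rm(E)} the bounds \eqref{eq:hamming} hold for $\lambda=\exp\{(\log\log\Delta)^2\}$ and some $C=C(d,D,\Lambda)$, with probability tending to one as $\Delta\to\infty$.
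\end{theorem}

The bounds are uniform over $(d,\Lambda)$-regular distributions, and depend on $n$ and $q_n$ only through $\Delta$.
In (G) the constants in the proof stay bounded when $d$ ranges over a compact subset of $(1/2,D)\setminus\mathbb N$.

\section{Consistency of the Estimator}\label{sec:consistency}

The next theorem, together with its converse in Section~\ref{sec:lower}, is our main result.

\begin{theorem}\label{thm:main}
{\rm(i)} In setting {\rm(G)} there is $C=C(d,D,\Lambda,\Lambda')$ such that
\[
\Pb\Big\{|\hat d_n-\max\{d,1/2\}|>C\,\frac{\log\lambda}{\log\Delta}\Big\}\le\frac C\lambda,
\qquad C\ell\le\lambda\le\Delta^{1/C}.
\]
In particular, $\hat d_n$ is consistent for every $d\ge1/2$ whenever $\Delta\to\infty$.
Its error is $O_P(1/\log\Delta)$, with an extra factor $\log\log\Delta$ if $d=1/2$ or $d$ is an integer.

{\rm(ii)} In setting {\rm(E)}, $\hat d_n-d=O_P\{(\log\log\Delta)^2/\log\Delta\}$ as $\Delta\to\infty$.
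\end{theorem}

Part (ii) covers every regular distribution of dimension greater than one in the plane.
This includes the Sierpinski carpet, on which \citet{SM} test their estimator.

Condition \eqref{eq:regular} excludes multifractal distributions, unbounded densities, and mixtures of different dimensions.
For these the natural target is the local dimension
$d(x)=\lim_{s\to0}\log\mu(B(x,s))/\log s$.
When the radius is fixed, it can be recovered one vertex at a time.

\begin{theorem}\label{thm:local}
Let $\mu$ be any distribution on the unit ball such that $d(x)$ exists and exceeds one $\mu$-almost everywhere.
The following holds for Lebesgue almost every $\varphi\in\Phi_{D+1}$ and $q\in(0,1)$.
The set $G$ of points $x$ at which $t\mapsto p_t(x)$ has a positive derivative at $\epsilon$ has positive mass.
For $\mu$-almost every $x\in G$ there is $C_x$ such that, for all $|x'|\le1$,
\begin{equation}\label{eq:bilip}
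C_x^{-1}|x-x'|\le\mu\big(\{r(x,\cdot)\le\epsilon\}\,\triangle\,\{r(x',\cdot)\le\epsilon\}\big)\le C_x|x-x'| .
\end{equation}
Moreover, given $X_1=x$, we have $\log n/\log(n/H_1)\to d(x)$ in probability.
\end{theorem}

Distances between rows have been used before.
\citet{Iss} defines the dimension of a graphon as the box counting dimension of such a distance, and estimates it from one graph.
Whether this distance reflects the geometry of the latent points is a separate question, which \eqref{eq:bilip} answers for neighbourhood graphs.
\citet{HJM} recover latent distances on metric measure spaces, including fractals, when the connection probability is a bi-Lipschitz function of small distances.
That assumption excludes the indicator function considered here.
\citet{Cai} estimates the fractality parameter of a specific random network model from its degrees.
For regular distributions all expected degrees are of the same order, so their growth rates say nothing about $d$.

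Our estimator can be seen as the nearest neighbour method of \citet{PBJD} and \citet{BP}, applied to rows instead of points.
The exponent $1-1/d$ is familiar, as an upper bound, from spanning trees with low crossing number \citep{CW}.
In the proofs we use the transversality method of \citet{Kau} and \citet{PS}.
For setting (E) we adapt the radial projection argument of \citet{Orp2}, and the linearisation of distances over a sequence of scales as in \citet{Orp1} and \citet{KS}.
These methods show that thin shells have little mass.
The additional work lies in showing that spheres of one common radius separate the sample.

\section{Lower Bounds}\label{sec:lower}

For $0<d<1$ and an integer $N\ge2$, let $\mu_{N,d}$ be the distribution of
\begin{equation}\label{eq:cantor}
\frac1N\sum_{l\ge0}a_l\beta^l,\qquad\beta=N^{-1/d},
\end{equation}
placed on the first coordinate axis, where the digits $a_l$ are independent and uniform on $\{0,\dots,N-1\}$.
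It is self-similar with disjoint pieces, and hence regular of dimension $d$.

\begin{theorem}\label{thm:impossible}
{\rm(i)} Let $0<d<d'<1/2$. In setting {\rm(G)}, for all $n$ and $q_n$, the total variation distance between the laws of $(\varphi,q,\bm A_\epsilon,\bm A_{2\epsilon})$ under $\mu_{N,d}$ and under $\mu_{N,d'}$ is at most
\[
C(D,\Lambda')\,N^{2-1/d'}\log N .
\]
{\rm(ii)} Let $0<d<d'<1$, and let $\varphi$ be linear. If $N$ is large enough, the two laws coincide for all $n$ and $q_n$.
\end{theorem}

The bound in (i) is as small as we like for a large fixed $N$.
No estimator is therefore consistent for both $d$ and $d'$, even if it is told $\varphi$ and $q$.
So the threshold $1/2$ in Theorem~\ref{thm:main}(i) is sharp.
By (ii), the threshold $1$ in Theorem~\ref{thm:main}(ii) is sharp in the plane.

The logarithmic rate is not due to the coarseness of the data.

\begin{proposition}\label{prop:rate}
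For $0<d<D$ there is $\Lambda$ with the following property.
For every estimator based on $X_1,\dots,X_n$ there is a distribution, regular with constant $\Lambda$ and dimension $d$ or $d+1/\log n$, under which the error is at least $1/(2\log n)$ with probability at least $1/2-o(1)$.
\end{proposition}

Thus, in setting (G), if $d>1/2$ is not an integer and $\Delta\ge n^c$ for some $c>0$, one adjacency matrix gives the same minimax rate as the points themselves.

\section{Discussion}\label{sec:discussion}

For regular distributions and generic embeddings, a neighbourhood graph determines $\max\{d,1/2\}$, and in general nothing more about $d$.
The information lies in how fast neighbourhoods change from one observation to the next.

Several questions remain.
We have not treated noise, or dimensions that vary with the scale.
We do not know the optimal rate when $\Delta=n^{o(1)}$.
For exact Euclidean distance in $\R^D$ with $D\ge3$, our results place the threshold between $1$ and $D-1$.
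Its value is related to the distance problem of \citet{Fal}, for which the threshold $D/2$ has recently been announced \citep{OAI}.
Our argument would need quantitative control of intersections of several shells, and not only of the set of distances.

\appendix
\section*{Appendix}

Constants $C,c>0$ depend only on $d,D,\Lambda,\Lambda'$, unless stated otherwise, and may change from line to line.

\paragraph{An auxiliary setting.}
For a symmetric matrix $Q$ write $Q(u,v)=u^TQv$ and $Q(u)=Q(u,u)$.
In setting (Q) we take $r(x,y)=Q(x-y)^{1/2}$, with $Q$ uniform on $\mathcal B=\{Q=Q^T:\|Q-I\|\le1/4\}$.

Let $\psi$ be independent of $Q$, and uniform on the set defined like $\Phi_p$ with $3/4$ in place of $1/2$.
This set contains $Q^{-1/2}\Phi_p$, because $\|Q^{-1/2}-I\|\le1/6$.
Hence Lebesgue measure on $\Phi_p$ is at most a constant times the law of $Q^{1/2}\psi$.
Given $\psi$, we are in setting (Q) for the image of $\mu$ under the bi-Lipschitz map $\psi/2$, up to a factor $2$ in $r$ that does not change the graph.
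So an upper bound on a probability that holds in (Q), for all regular distributions, also holds in (G) up to constants.

\begin{lemma}\label{lem:trans}
{\rm(i)} In {\rm(Q)}, for all $x,y,y'$,
\[
\Pb\{|r(x,y)-r(x,y')|\le s\}\le Cs/\min\{|y'-y|,\,|y'+y-2x|\}.
\]
{\rm(ii)} In {\rm(G)}, for $|z|,|z'|\le1$ and $u,u'\ne0$, with $C=C(D,\Lambda')$,
\[
\Pb\big\{\big||\varphi'(z)u|-|\varphi'(z')u'|\big|\le s\big\}\le\frac{Cs}{\min_\pm|u\pm u'|+|u|\,|z-z'|}.
\]
\end{lemma}

\begin{proof}
(i) Put $a=y-y'$ and $b=y+y'-2x$.
Then $r(x,y)^2-r(x,y')^2=Q(a,b)$, so the event implies $|Q(a,b)|\le Cs\max\{|a|,|b|\}$.
The linear functional $Q\mapsto Q(a,b)$ has norm at least $c|a||b|$.

(ii) Identify real quadratic polynomials $g$ with $g(0)=0$ with their coefficient vectors.
Let $\zeta$ and $\zeta'$ represent the functionals $\langle\nabla g(z),u\rangle$ and $\langle\nabla g(z'),u'\rangle$.
The components of $\zeta$ are $u$ and the symmetric part of $uz^T$.
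Since $uz^T-u'z'^T=u(z-z')^T+(u-u')z'^T$, and likewise with $-u'$, the denominator in (ii) is at most $C\min_\pm|\zeta\pm\zeta'|$.

Write $\zeta=a\zeta'+\zeta^\perp$ with $\zeta^\perp$ orthogonal to $\zeta'$, and put $\xi=\varphi'(z)u$, $\xi'=\varphi'(z')u'$.
Then $|\xi-a\xi'|\le C|\zeta^\perp|$ and $|\xi'|\ge c|\zeta'|$.
On the event in question, therefore,
\[
\min_\pm|\zeta\pm\zeta'|\le\big||a|-1\big|\,|\zeta'|+|\zeta^\perp|\le C(s+|\zeta^\perp|).
\]
So it suffices to bound the probability by $Cs/|\zeta^\perp|$.
Move $\varphi$ along the line $\varphi+tgu/|u|$, with $g=\zeta^\perp/|\zeta^\perp|$.
This leaves $\xi'$ unchanged.
On the interval of $t$ for which the map is in $\Phi_2$, it increases $|\xi|$ at rate $|\zeta^\perp|\langle u,\xi\rangle/(|u||\xi|)\ge|\zeta^\perp|/3$.
Fubini's theorem gives the bound.
\end{proof}

\paragraph{Units and conventions.}
From here to the end of the proof of Theorem~\ref{thm:hamming}, lengths are measured in units of $q_n^{1/d}$, and $m=\mu/q_n$.
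A set $E$ then holds $\Delta m(E)$ observations on average.
We have $m(B(x,s))\le Cs^d$ for all $x$ and $s$, and $m(B(x,s))\ge cs^d$ for $x\in\supp\mu$ and $s\le q_n^{-1/d}$.
Summing over dyadic annuli gives, for $s\le\tau$ and a positive integer $k$,
\begin{equation}\label{eq:sum}
\int_{B(y,\tau)}\min\Big\{1,\frac{s}{|y'-y|}\Big\}^k m(dy')\le
\begin{cases}Cs^d,&d<k,\\ Cs^d\log(2\tau/s),&d=k,\\ Cs^k\tau^{d-k},&d>k.\end{cases}
\end{equation}

Let $\bar\epsilon$ be the radius that corresponds to $q=q_n$.
By regularity, $c\le\bar\epsilon\le C$ and $cq/q_n\le\epsilon^d\le Cq/q_n$.
The function $t\mapsto p_{t,1}$ is almost surely continuous.
In (G) and (Q) this follows from Lemma~\ref{lem:trans}, and in (E) from the fact that spheres have mass zero.
Hence the restriction $\Pi_r$ of $\mu\otimes m$ to $\{r\le\bar\epsilon\}$ is a symmetric probability measure, and
\begin{equation}\label{eq:law}
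\text{given $r$, the radius $\epsilon$ has the law of $r(x,y)$ under $\Pi_r$.}
\end{equation}
Let $\Pi$ be the resulting joint law of $(r,x,y)$.
It is dominated by the product of the law of $r$ with the restriction of $\mu\otimes m$ to $\{|x-y|\le C\}$, which has bounded mass.
Sets of pairs are subsets of $(\supp\mu)^2$, and may depend on $r$.

In (G) and (Q) we put $\eta=1/\lambda$.
In (E) we take $\Delta$ large, $\eta=\log\log\Delta/\log\Delta$, and $\lambda=\exp\{C_1(\log\log\Delta)^2\}$ with $C_1$ large; this only changes the exponent $C$ in \eqref{eq:hamming}.
In all settings $\lambda$ is large, and the fixed powers of $\lambda$ that occur below are small compared with the fixed powers of $\Delta$.

\paragraph{The mass of a shell.}
Define
\[
S_{\tau,s}(x,y)=m\{y'\in B(y,\tau):|r(x,y')-r(x,y)|\le s\}.
\]
Call a set of pairs $\Gamma$ \emph{$(\tau,s)$-thin} if
$m\{y\in E:(x,y)\in\Gamma,\ r(x,y)\in I\}\le\lambda\tau^{d-1}s$
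for all $x$, all sets $E$ of diameter at most $\tau$, and all intervals $I$ of length $s$.

\begin{lemma}\label{lem:shell}
{\rm(i)} In {\rm(Q)}, $\E S_{\tau,s}(x,y)\le C\tau^d(s/\tau)^{\min\{d,1\}}$ for all $x,y$ and $s\le\tau$, with an extra factor $\log(2\tau/s)$ if $d=1$.
This uses only the upper bound on the mass of balls.

{\rm(ii)} Let $d>1$ and $\Delta^{-2}\le s\le\tau\le1/2$. In {\rm(Q)} and {\rm(E)} there is a $(\tau,s)$-thin set $\Gamma$ with $\Pi(\Gamma^c)\le C\eta$.
\end{lemma}

\begin{proof}
For (i), integrate Lemma~\ref{lem:trans}(i) and apply \eqref{eq:sum} at $y$ and at $2x-y$.
Outside $B(2x-y,\tau)$ the second singularity contributes at most $C\tau^{d-1}s$.
In (Q), part (ii) follows from Markov's inequality with $\Gamma=\{S_{\tau,s}\le\lambda\tau^{d-1}s\}$.
We treat (E) in three steps, and write $L=\log\Delta$.

\emph{Step 1: tubes.}
For $w\le1$ and $M\ge1$, call $(x,y)$ heavy if the part of $B(y,\bar\epsilon)$ within distance $w$ of the line through $x$ and $y$ has $m$-mass greater than $Mw^{D-1}$.
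We claim that $\Pi(\text{heavy})\le CM^{-c}$.
The support is covered by $C/q_n$ unit balls.
Fix one, and let $m_0$ be the restriction of $m$ to the concentric ball of radius $1+2\bar\epsilon$.
It suffices to bound by $CM^{-c}$ the $m_0\otimes m_0$-mass of the heavy pairs with $x$ in this unit ball and $|x-y|\le\bar\epsilon$.

Let $f$ be the convolution of $m_0$ with a smooth probability density that is at least $cw^{-D}$ on $B(0,2C_0w)$, where $C_0$ is large.
For a unit vector $\theta$ let $f_\theta$ be the marginal of $f$ on $\theta^\perp$.
The $m_0$-mass within distance $C_0w$ of the line $z+\R\theta$ is at most $Cw^{D-1}f_\theta(z)$.
Take $0<2\gamma<d-D+1$.
The Fourier transform of $f_\theta$ is the restriction of $\hat f$ to $\theta^\perp$, so
\[
\int\|f_\theta\|_{H^\gamma}^2\,d\theta\le C\int|\hat m_0(\xi)|^2\big(|\xi|^{-1}+|\xi|^{2\gamma-1}\big)\,d\xi\le C .
\]
Here we used that $\int|\hat m_0|^2|\xi|^{\alpha-D}d\xi$ is a multiple of $\iint|x-y|^{-\alpha}dm_0\,dm_0$ for $0<\alpha<D$ \citep[Lemma~12.12]{Mat}, and that this energy is bounded for $\alpha<d$.
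By Sobolev's inequality, $\int\|f_\theta\|_p^2\,d\theta\le C$ for some $p>2$.
H\"older's inequality gives $\int f_\theta^{3-2/p}\le\|f_\theta\|_1^{1-2/p}\|f_\theta\|_p^2$.
Therefore
\[
\iint f_\theta(z)^2\,\indic\{f_\theta(z)\ge cM\}\,dz\,d\theta\le CM^{2/p-1}.
\]
Given a heavy pair, consider the lines that pass within $w$ of $y$ and whose direction is within $w$ of that of $x-y$.
They have $dz\,d\theta$-measure at least $cw^{2(D-1)}$.
Each passes within $C_0w$ of $x$ and $y$, and has $f_\theta(z)\ge cM$.
On the other hand, the pairs within $C_0w$ of a given line have mass at most $Cw^{2(D-1)}f_\theta(z)^2$.
The claim follows from Fubini's theorem.

\emph{Step 2: one scale.}
We show that, for $t\le1$ and $v\ge t^2$,
\begin{equation}\label{eq:onescale}
\Pi\{S_{t,v}>L^Ct^{d-1}v\}\le C/L .
\end{equation}
This is trivial if $v>t$.
Otherwise take $w=v/t$ and let $M$ be a large power of $L$.
Discard the heavy pairs and the pairs with $|x-y|<1/L$; these have probability at most $C/L$.
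If $y'$ is counted in $S_{t,v}(x,y)$, then expanding $|x-y'|^2$ and using $t^2\le v$ gives $|\langle x-y,y'-y\rangle|\le Cv$.
Fix $y$ and $y'$.
For a retained pair, the direction of $x-y$ then lies in a band of width $CLv/|y'-y|\ge w$ around an equator.
This band is covered by $CLv|y'-y|^{-1}w^{1-D}$ caps of radius $cw$.
The retained $x$ with direction in one cap have $m$-mass at most $Mw^{D-1}$.
So all such $x$ have mass at most $CLMv/|y'-y|$.
Integrating over $y'\in B(y,t)$ gives $CLMt^{d-1}v$, since $d>1$.
Now integrate over $y\sim\mu$ and apply Markov's inequality.

\emph{Step 3: all scales.}
Put $t_0=\tau$ and $t_{j+1}=\max\{t_j^2,s\}$, so that $t_J=s$ for some $J\le C\log L$.
Let $\Gamma$ be the set of pairs with $S_{2t_j,4t_{j+1}}\le L^Ct_j^{d-1}t_{j+1}$ for all $j<J$.
By \eqref{eq:onescale}, $\Pi(\Gamma^c)\le C\eta$.
Fix $x$ and $I$, and let $E'$ be a subset of $\{y:(x,y)\in\Gamma,\ r(x,y)\in I\}$ of diameter at most $t_j$.
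Take a maximal subset of $E'$ with distances greater than $t_{j+1}/2$.
The balls of radius $t_{j+1}/4$ around its points are disjoint, and are all counted in $S_{2t_j,4t_{j+1}}(x,y)$, for any $y\in E'$.
Each has mass at least $ct_{j+1}^d$.
So $E'$ is covered by $L^C(t_j/t_{j+1})^{d-1}$ sets of diameter at most $t_{j+1}$.
By iteration, the set in the definition of thinness has mass at most $CL^{CJ}(\tau/s)^{d-1}s^d$.
This is at most $\lambda\tau^{d-1}s$ if $C_1$ is large.
\end{proof}

\paragraph{Intersections of shells.}
The next lemma says that $\lceil d\rceil$ distances locate a point.
We need this even when the distances are constrained to be almost equal, which is an event of very small probability.

\begin{lemma}\label{lem:locate}
Let $k=\lceil d\rceil$.
Suppose that the vectors $y_1-x,\dots,y_k-x$ have bounded length, and that the matrix they form has smallest singular value at least $\kappa\in(0,1/2)$.
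For $s\le c\kappa^2$ let
\[
\mathcal U=\{x':|r(x',y_i)-r(x,y_i)|\le s\text{ for all }i\}.
\]
In {\rm(E)}, $m(\mathcal U)\le\kappa^{-C}s^d$.
In {\rm(Q)}, for every interval $I$ of length $\delta$,
\[
\E\big[m(\mathcal U)\,\indic\{r(x,y_i)\in I\text{ for all }i\}\big]\le\kappa^{-C}\delta^ks^d,
\]
with an extra factor $\log(1/s)$ if $d=k$.
\end{lemma}

\begin{proof}
Take $x=0$, and $Q=I$ in (E).
Let $V$ be the span of the $y_i$, and let $Q_V$ be the restriction of the form $Q$ to $V$.
Write $h=h_V+h_\perp$ for the orthogonal decomposition of a vector.
Let $w\in V$ solve $Q(w,y_i)=1$ for all $i$, so that $c\le|w|\le C/\kappa$.
Put $a_*=2Q(w)^{-1/2}$ and $h_*=a_*^2w/2$.
These depend only on $Q_V$.
We claim that
\begin{equation}\label{eq:twopoints}
\min\{|h|,|h-h_*|\}\le C\kappa^{-2}s',\qquad s'=s+|h_\perp|,\qquad h\in\mathcal U .
\end{equation}
Indeed, $h$ is bounded and $|r(h_V,y_i)-r(0,y_i)|\le Cs'$.
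With $a=Q(h_V)^{1/2}$ this gives $|a^2-2Q(h_V,y_i)|\le Cs'$, and hence $|h_V-a^2w/2|\le Cs'/\kappa$.
Taking $Q$-norms, $a|a_*-a|/a_*\le Cs'/\kappa$.
One of $a$ and $|a_*-a|$ is at least $a_*/2$, so the other is at most $Cs'/\kappa$.
Thus $h_V$ is within $Cs'/\kappa^2$ of $0$ or of $h_*$, which proves \eqref{eq:twopoints}.
In (E) we have $k=D$ and $h_\perp=0$, and we are done.

In (Q) the event $\{r(0,y_i)\in I\text{ for all }i\}$ depends only on $Q_V$.
The set of such $Q_V$ has volume at most $\kappa^{-C}\delta^k$, as one sees in the coordinates $Q(y_i,y_j)$.
Fix $Q_V$, and a point $h$ with $h_\perp\ne0$ that lies in $\mathcal U$ for at least one extension $Q\in\mathcal B$.
We bound the volume of the set of these extensions.

Put $v_i=y_i-h$.
For such an extension $|Q(v_i)-Q(y_i)|\le Cs$.
As $v_i-v_j=y_i-y_j$, the $Q$-Gram matrices of $(v_i)$ and $(y_i)$ differ by $O(s)$.
So $(v_i)$ has smallest singular value at least $c\kappa$.
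Let $\theta=h_\perp/|h_\perp|$.
Adding $b\theta^T+\theta b^T$ to $Q$, for $b\in\R^D$, leaves $Q_V$ unchanged and changes $Q(v_i)$ by $-2|h_\perp|\langle b,v_i\rangle$.
By Fubini's theorem along these directions, the volume is at most $C\{s/(\kappa|h_\perp|)\}^k$.

It is also at most $C$.
By \eqref{eq:twopoints} it is therefore at most $\kappa^{-C}\min\{1,s/\min(|h|,|h-h_*|)\}^k$, and this holds also when $h_\perp=0$.
Integrate over $h$ using \eqref{eq:sum}, and then over $Q_V$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hamming}:}
\emph{Step 1: the mean degree.}
We have $\E\bar\Delta\le\Delta$.
If $q\ge q_n/\lambda$, then given $X_i$ the degree of $i$ is binomial with mean at least $c\Delta/\lambda$.
It is below half of this with probability at most $1/\lambda$.
By Markov's inequality, $c\Delta/\lambda\le\bar\Delta\le\lambda\Delta$ with probability $1-C/\lambda$.
It remains to bound $\bar H$ from above and, when $d>1/2$, from below.

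\medskip\emph{Step 2: the upper bound.}
If $A_{ij}\ne A_{lj}$, then $|r(X_i,X_j)-\epsilon|\le r(X_i,X_l)$.
Take for $l$ the nearest neighbour of $i$.
Given $X_i$ and $X_j$, its distance to $X_i$ is at least $s$ with probability at most $\exp(-c\Delta s^d)$.
With $\nu(s)=\mu\otimes m\{|r-\epsilon|\le s\}$, and treating $j=i$ separately, we get
\begin{equation}\label{eq:upper}
\E[\bar H\mid\varphi,q]\le e^{-c\Delta\epsilon^d}+\Delta\int e^{-c\Delta s^d}\,d\nu(s).
\end{equation}
The first term has expectation at most $C/\Delta$, and $\nu(s)\le C(1+s)^d$.

Consider (G).
Since $\varphi$ is quadratic, $r(x,y)=|\varphi'(z)u|$, where $u=y-x$ and $z=q_n^{1/d}(x+y)/2$ is the midpoint in the original units.
By \eqref{eq:law}, for $s\le1$, $\E\nu(s)$ is at most the integral of $\Pb\{|r(x,y)-r(x',y')|\le s\}$ over two pairs of bounded length, each with measure $\mu\otimes m$.
Suppose that the denominator in Lemma~\ref{lem:trans}(ii) is at most $t\le1$.
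After possibly swapping $x'$ and $y'$, we have $|u-u'|\le t$ and $q_n^{1/d}|x-x'|\le Ct/|u|$.
Given $(x,y)$, such pairs $(x',y')$ have measure at most $C\min\{1,t/|u|\}^dt^d$.
Integrating over $(x,y)$ gives $Ct^{2d}\log(2/t)$.
Summing over dyadic $t$, we obtain
\[
\E\nu(s)\le Cs\quad(d>1/2),\qquad\E\nu(s)\le Cs^{2d}\log^2(2/s)\quad(d\le1/2).
\]
So $\E\bar H\le C\ell^2\Delta^{1-1/d_*}$ by \eqref{eq:upper}, and Markov's inequality gives the upper bound.

Consider (E).
Let $s=(C\log\Delta/\Delta)^{1/d}$ with $C$ large, so that the right side of \eqref{eq:upper} is at most $C+\Delta\nu(s)$.
Take a $(1/2,s)$-thin set $\Gamma$ from Lemma~\ref{lem:shell}, and divide $[0,\infty)$ into intervals of length $s$.
In \eqref{eq:law}, each interval receives probability at most $M=C\lambda s$ from $\Gamma$.
The intervals of probability greater than $2M$ therefore have total probability at most $C\eta$, and their number is at most $C\eta/M$.
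Their neighbours, and the intervals that meet $[\bar\epsilon-s,\bar\epsilon]$, also have total probability at most $C\eta$.
If $\epsilon$ avoids all these, then $\nu(s)\le6M$.
Markov's inequality again gives the upper bound.

\medskip\emph{Step 3: cells that are cut by a sphere.}
From now on $d>1/2$, and we may work in (Q) or (E).
Then $r(x,y)\le\frac98|x-y|$.
Put
\[
\delta=\lambda^{-b}\Delta^{-1/d},
\]
where the constant $b\ge0$ is chosen later; until then, the constants do not depend on it.
Let $K=\lambda^4$ in (Q), and $K=\lambda^{2/(d-D+1)}$ in (E).
Partition the support into the Voronoi cells of a maximal $K\delta/2$-separated subset.
Each cell has diameter at most $K\delta$ and $m$-mass at least $c(K\delta)^d$.
Let $P(y)$ be the cell of $y$.

Call $(x,y)$ \emph{two-sided} if each of the sets
\[
\{y'\in P(y):r(x,y')>r(x,y)+\delta\},\qquad\{y'\in P(y):r(x,y')<r(x,y)-\delta\}
\]
has mass at least $m(P(y))/\lambda$.
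This can fail in two ways.
The first is that $S_{K\delta,\delta}(x,y)>m(P(y))/\lambda$.
In (Q) this has probability at most $C\lambda K^{-1/2}=C/\lambda$, by Lemma~\ref{lem:shell}(i).
In (E) it is impossible, because the set in question is covered by $CK^{D-1}$ balls of radius $\delta$.
The second is that less than a fraction $2/\lambda$ of the cell satisfies $r(x,\cdot)\ge r(x,y)$, or less than this fraction satisfies $r(x,\cdot)\le r(x,y)$.
Given $r$ and $x$, this happens for at most a fraction $4/\lambda$ of the points $y$ of each cell.
So a pair is two-sided with $\Pi$-probability at least $1-C/\lambda$.

In Steps 4 and 5 we choose a set $\Gamma$ of two-sided pairs with $r\le\bar\epsilon$ and $|x-y|\ge\lambda^{-2}$, such that $\Pi(\Gamma^c)\le C\eta$.
The restriction on $|x-y|$ costs only $C\lambda^{-2d}\le C/\lambda$.
For a grid interval $I=[j\delta,(j+1)\delta)$ put $\Gamma_I=\Gamma\cap\{r\in I\}$.
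Let $T$ be the grid interval that contains $\epsilon$.
It takes at most $C/\delta$ values.
By \eqref{eq:law}, the probability that $\Pi_r(\Gamma_T)<\delta/\lambda$ is at most $\Pi(\Gamma^c)+C/\lambda$.
We may therefore assume that
\begin{equation}\label{eq:many}
\Pi_r(\Gamma_T)\ge\delta/\lambda .
\end{equation}
In particular $\epsilon\ge c\lambda^{-2}$.
By two-sidedness,
\begin{equation}\label{eq:cut}
\begin{gathered}
\text{if $(x,y)\in\Gamma_T$, then each of $\{r(x,\cdot)\le\epsilon\}$ and $\{r(x,\cdot)>\epsilon\}$}\\
\text{contains at least a fraction $1/\lambda$ of the mass of $P(y)$.}
\end{gathered}
\end{equation}
None of these objects depends on the sample.

\medskip\emph{Step 4: the lower bound for $1/2<d\le1$.}
We count rows without a duplicate.
Require of the pairs in $\Gamma$ that $S_{\infty,3K\delta}(x,y)$ and $S_{\infty,3K\delta}(y,x)$ are at most $\lambda^2(K\delta)^d$.
These shells are bounded sets, so by Lemma~\ref{lem:shell}(i) this costs $C\ell/\lambda^2\le C/\lambda$.
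Take $b=10$, so that $\Delta\lambda^2(K\delta)^d\le1/\lambda$.
Condition on $r$ and $\epsilon$.

Let $U(x)$ be the union of the cells $P(y)$ with $(x,y)\in\Gamma_T$.
For a cell $P$ that occurs in some $U(x)$, let $U'(P)$ be the set of $x'$ such that $r(x',\cdot)$ takes on $P$ both a value at most $\epsilon$ and a value greater than $\epsilon$.
For any $(x,y)\in\Gamma_T$, the set $U(x)$ lies in the shell measured by $S_{\infty,3K\delta}(x,y)$, and $U'(P(y))$ lies in the one measured by $S_{\infty,3K\delta}(y,x)$.
Hence
\begin{equation}\label{eq:empty}
n\mu(P(y))\le n\mu(U(x))\le1/\lambda,\qquad n\mu(U'(P(y)))\le1/\lambda .
\end{equation}

Call a triple of distinct indices $(i,j,j')$ a \emph{witness} if $(X_i,X_j)\in\Gamma_T$, $X_{j'}\in P(X_j)$ and $A_{ij}\ne A_{ij'}$.
Let $Z$ be the number of witnesses.
By \eqref{eq:many} and \eqref{eq:cut},
\[
\E Z\ge cn\Delta^2\cdot\frac\delta\lambda\cdot\frac{\delta^d}\lambda\ge\lambda^{-C}n\Delta^{1-1/d}.
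\]
This exceeds $\lambda$, because $n\ge\Delta$ and $d>1/2$.
By \eqref{eq:empty}, any one point of a witness confines each of the other two to a set of $\mu$-mass at most $1/n$.
Summing over overlapping triples gives $\operatorname{Var}Z\le C\,\E Z$.

Call a witness \emph{spoiled} if a fourth observation lies in $U(X_i)\cup U'(P(X_j))$.
The expected number of spoiled witnesses is at most $2\E Z/\lambda$.
With probability $1-C/\lambda$ there are therefore at least $\E Z/4$ unspoiled witnesses.

Let $(i,j,j')$ be one of them, and suppose that row $l\ne i$ equals row $i$.
Then $A_{lj}\ne A_{lj'}$, so $X_l\in U'(P(X_j))$, and so $l\in\{j,j'\}$.
But $A_{jj}=A_{jj'}=A_{j'j'}=1$ since $\epsilon>2K\delta$, a contradiction.
Thus $H_i\ge1$.
The only other witness that can start with $i$ is $(i,j',j)$, since its last two points must lie in $U(X_i)$.
We conclude that $n\bar H\ge\E Z/8$, as required.

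\medskip\emph{Step 5: the lower bound for $d>1$.}
Let $k=\lceil d\rceil$ and $\tau=\lambda^{-3/(d-k+1)}$.
By Lemma~\ref{lem:shell}(ii) we may require $\Gamma$ to be $(1/2,\delta)$-thin and $(\tau,\delta)$-thin.
Put $\Sigma_x=\{y:(x,y)\in\Gamma_T\}$.
Then $m(\Sigma_x)\le C\lambda\delta$, and likewise $\Pi_r(\Gamma_I)\le C\lambda\delta$ for all grid intervals $I$.
By \eqref{eq:many}, the set $G=\{x:m(\Sigma_x)\ge\delta/(2\lambda)\}$ has $\mu(G)\ge c\lambda^{-2}$.
For $x\in G$ let $\sigma_x$ be the normalised restriction of $m$ to $\Sigma_x$.

A set of diameter $\tau$ has $\sigma_x$-mass at most $2\lambda^2\tau^{d-1}$.
Let $V$ be a subspace of dimension $k-1$.
The points of $\Sigma_x$ within $\tau$ of $x+V$ are within $C\tau$ of a bounded ellipsoid of dimension $k-2$.
They are covered by $C\tau^{2-k}$ sets of diameter $\tau$, so their $\sigma_x$-mass is at most $C\lambda^2\tau^{d-k+1}\le1/(4k)$.
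Call $\bm y=(y_1,\dots,y_k)$ \emph{spread} if each $y_i-x$ has length at most $C$ and is at distance at least $\tau$ from the span of its predecessors.
Then $\bm y$ is spread with $\sigma_x^k$-probability at least $3/4$.
Lemma~\ref{lem:locate} applies to spread tuples with $\kappa=c\tau^k$ and $s=3K\delta$.
Denote the set in that lemma by $\mathcal U(x,\bm y)$.

Let $\rho(x,x')$ be the $m$-mass of $\{r(x,\cdot)\le\epsilon\}\triangle\{r(x',\cdot)\le\epsilon\}$.
If $y\in\Sigma_x$ and $|r(x',y)-\epsilon|>2K\delta$, then the whole cell $P(y)$ is on one side of the sphere around $x'$.
By \eqref{eq:cut}, this cell contributes at least $m(P(y))/\lambda$ to $\rho(x,x')$.
So
\[
\rho(x,x')\ge\lambda^{-1}m\{y\in\Sigma_x:|r(x',y)-\epsilon|>2K\delta\}.
\]
Put $\rho_0=\delta/(8k\lambda^2)$.
If $x\in G$ and $\rho(x,x')\le\rho_0$, then the set on the right has $\sigma_x$-mass at most $1/(4k)$.
With $\sigma_x^k$-probability at least $1/2$, the tuple $\bm y$ is then spread and $x'\in\mathcal U(x,\bm y)$.
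Integrating over $x'$,
\begin{equation}\label{eq:W}
W(x):=m\{x':\rho(x,x')\le\rho_0\}\le2\int_{\text{spread}}m(\mathcal U(x,\bm y))\,\sigma_x^k(d\bm y).
\end{equation}

We claim that $\int_GW\,d\mu\le\lambda^C\delta^d$ with probability $1-C\eta$.
In (E) this is immediate from Lemma~\ref{lem:locate}.
In (Q) define, for each grid interval $I$,
\[
Y(I)=\delta^{-k}\int\mu(dx)\int_{\text{spread}}\indic\{r(x,y_i)\in I\text{ for all }i\}\,m(\mathcal U(x,\bm y))\,m^k(d\bm y).
\]
By \eqref{eq:W}, $\int_GW\,d\mu\le2(2\lambda)^kY(T)$.
By Lemma~\ref{lem:locate} and $\ell\le\lambda$, we have $\E Y(I)\le\lambda^C\delta^d$.
By \eqref{eq:law}, for any $M>0$,
\[
\Pb\{Y(T)>M\}\le\Pi(\Gamma^c)+\E\sum_I\Pi_r(\Gamma_I)\indic\{Y(I)>M\}\le C\eta+\lambda^C\delta^d/M ,
\]
as the sum has at most $C/\delta$ terms.
This proves the claim.

Hence there is $G'\subset G$ with $\mu(G')\ge c\lambda^{-2}$, on which $W\le\lambda^C\delta^d$.
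We now choose $b$ so large that $\Delta W\le1/\lambda$ on $G'$.
Note that $\Delta\rho_0\ge\lambda^{-C}\Delta^{1-1/d}\ge\Delta^c$.
Condition on $r$, on $\epsilon$, and on $X_i=x\in G'$.
The probability that some $l\ne i$ has $\rho(x,X_l)\le\rho_0$ is at most $1/\lambda$.
If $\rho(x,X_l)>\rho_0$, then given $X_l$ the variable $H_{il}$ dominates a $\mathrm{Bin}(n-2,q_n\rho_0)$ variable.
So the probability that some such $l$ has $r(x,X_l)\le2\epsilon$ and $H_{il}<\Delta\rho_0/4$ is at most $C\Delta e^{-c\Delta\rho_0}\le1/\lambda$.
If $r(x,X_l)>2\epsilon$, then $H_{il}$ is at least the degree of $i$, which is binomial with mean at least $c\Delta\lambda^{-2d}\ge\Delta\rho_0$.
Altogether,
\[
\Pb\{H_i<\Delta\rho_0/4\mid r,\epsilon,X_i=x\}\le C/\lambda,\qquad x\in G' .
\]
By the inequalities of Chebyshev and Markov, with probability $1-C/\lambda$ at least $n\mu(G')/4$ indices have $H_i\ge\Delta\rho_0/4$.
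So $\bar H\ge\lambda^{-C}\Delta^{1-1/d}$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}:}
On the event \eqref{eq:hamming}, the numerator in \eqref{eq:estimator} is $\log\Delta+O(\log\lambda)$, and the denominator is $d_*^{-1}\log\Delta+O(\log\lambda)$.
After increasing $C$, so that $\log\lambda/\log\Delta$ is small, their ratio is $d_*+O(\log\lambda/\log\Delta)$. \qed

\paragraph{Proof of Theorem~\ref{thm:local}:}
We return to the original units, and let $\varphi$ be uniform on $\Phi_{D+1}$.
The sets $\{y:\mu(B(y,s))\le js^{1+1/j}\text{ for all }s\}$, $j\ge1$, cover $\mu$-almost all points.
So $\mu=\sum_j\mu_j$, where $\mu_j(B(y,s))\le C_js^{1+1/j}$ for all $y$ and $s$.
Fix $x$.
Lemma~\ref{lem:shell}(i) and the reduction to (Q) give, for $s\le\tau$,
\begin{equation}\label{eq:energy}
\E\,\mu_j^2\{(y,y'):|y-y'|<\tau,\ |r(x,y)-r(x,y')|\le s\}\le C_j\tau^{1/j}s .
\end{equation}
A measure on the line whose lower derivative is finite almost everywhere with respect to itself is absolutely continuous \citep[Theorem~2.12]{Mat}.
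By Fatou's lemma and \eqref{eq:energy} with $\tau=3$, the image of $\mu_j$ under $r(x,\cdot)$ is therefore absolutely continuous for almost every $\varphi$.

Disintegrate $\mu_j=\int\sigma_{j,t}\,dt$ over the level sets $\{r(x,\cdot)=t\}$, and put $\sigma_t=\sum_j\sigma_{j,t}$.
Apply Lebesgue's differentiation theorem to a countable dense set of test functions.
For almost every $t$ we obtain the weak limits
\begin{equation}\label{eq:slices}
s^{-1}\mu|_{\{t<r(x,\cdot)\le t+s\}}\to\sigma_t,\qquad s^{-1}\mu|_{\{t-s<r(x,\cdot)\le t\}}\to\sigma_t,\qquad s\to0,
\end{equation}
and the same for each $\mu_j$.
The total mass of $\sigma_t$ is the derivative of $p_t(x)$.
By \eqref{eq:energy}, weak convergence and Fatou's lemma,
$\E\int\sigma_{j,t}^2\{|y-y'|<\tau\}\,dt\le C_j\tau^{1/j}$.
So $\sigma_t$ has no atoms, for almost every $(\varphi,t)$.

Let $O$ be the relatively open set of $(y_0,\dots,y_D)$ such that $x,y_0,\dots,y_D$ are more than $\tau$ apart, and the simplex with vertices $\varphi(y_i)$ has volume less than $v$.
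Polynomials of degree $D+1$ interpolate arbitrary values at $D+2$ points.
So, for $\tau$-separated points, the vector $(\varphi(y_i)-\varphi(x))_{i=0}^D$ has a density bounded by some $C_\tau$.
By \eqref{eq:slices} and Fatou's lemma, for almost every $t$, $\E\sigma_t^{D+1}(O)$ is at most $C_\tau$ times the surface measure of the tuples on the sphere of radius $t$ that span a simplex of volume at most $2v$.
This tends to zero with $v$, as $D\ge2$.
Hence, for almost every $(\varphi,t)$, either $\sigma_t=0$ or $\varphi(\supp\sigma_t)$ lies in no hyperplane.

By Fubini's theorem, for almost every $(\varphi,t)$ all this holds for $\mu$-almost every $x$.
The distribution function $p_{t,1}$ is absolutely continuous, with density $\int\partial_tp_t(x)\,\mu(dx)$.
For almost every $q$ its quantile $\epsilon$ is thus such a value of $t$, and the density there is positive.
So $\mu(G)>0$.

Fix a typical $x\in G$; constants may now depend on $\varphi$, $\epsilon$ and $x$.
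Write $\varphi(x')-\varphi(x)=a\theta$, with $0\le a\le3$ and $|\theta|=1$.
The symmetric difference in \eqref{eq:bilip} lies in $\{|r(x,\cdot)-\epsilon|\le a\}$, which has mass at most $Ca$.
For the lower bound note that
\[
r(x',y)^2-r(x,y)^2=a\{a-2\langle\theta,\varphi(y)-\varphi(x)\rangle\}.
\]
For no $(a,\theta)$ does the factor in braces vanish on all of $\supp\sigma_\epsilon$.
By compactness there are $c>0$ and finitely many open sets of positive $\sigma_\epsilon$-mass such that, for each $(a,\theta)$, the factor has constant sign and modulus at least $c$ on one of them.
Within that set, one of the two shells in \eqref{eq:slices}, of width $ca/6$, lies in the symmetric difference.
By \eqref{eq:slices} this part of the shell has mass at least $c'a$.
This proves \eqref{eq:bilip}.

Given $X_1=x$, the definition of $d(x)$ shows that $R=\min_{l\ge2}|X_l-x|$ equals $n^{-1/d(x)+o_P(1)}$.
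Fix $\gamma\in(1/d(x),1)$.
By \eqref{eq:bilip}, Chernoff's bound and a union bound, with probability tending to one $H_{1l}$ is within a constant factor of $n|X_l-x|$ for all $l$ with $|X_l-x|\ge n^{-\gamma}$.
With probability tending to one this covers all $l\ge2$.
Then $H_1$ is within a constant factor of $nR$, and the result follows. \qed

\paragraph{Proof of Theorem~\ref{thm:impossible}:}
Here constants depend only on $D$ and $\Lambda'$.
We build the two samples from the same digits, and show that comparisons of distances depend on the digits and not on $\beta$.
Let $\beta'=N^{-1/d'}$ be the larger of the two ratios, and let $\beta$ denote either of them.
We may assume that $7N\beta'<1$.

Let $\omega$ be a pair of digit sequences $(a_l),(b_l)$ that first differ at index $k$, with $a_k<b_k$.
Put $\alpha_l=a_l+b_l$ and $\gamma_l=b_{k+l}-a_{k+l}$.
The two points have midpoint $z$ and difference $\beta^ku$, where
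\[
z=\frac1{2N}\sum_{l\ge0}\alpha_l\beta^l,\qquad u=\frac1N\sum_{l\ge0}\gamma_l\beta^l\in[N^{-1}-\beta,\,1].
\]
Since $\varphi$ is quadratic, $r(\omega)=\beta^kF(z,u)$, where $F(z,u)=u\,g(z)$ and $g(z)=|\varphi'(ze_1)e_1|$.
For $\varphi\in\Phi_2$, the function $g$ takes values in $[1/2,3/2]$ and has two bounded derivatives.

Fix $\omega$ and $p\in\{1,2\}$.
We study the sign of $r(\tilde\omega)-p\,r(\omega)$, where $\tilde\omega$ is any other pair.
If $\tilde k\ne k$, it is the sign of $k-\tilde k$, because $3\beta<\frac12(N^{-1}-\beta)$.
Let $\tilde k=k$, so that we compare $F(\tilde z,\tilde u)$ with $F(z,pu)$.
If $\varphi$ is linear, $g$ is constant and the sign is that of the first non-zero $\tilde\gamma_l-p\gamma_l$.
It does not depend on $\beta$.

In general put $z_0=\alpha_0/(2N)$ and $u_0=p\gamma_0/N$.
For a large constant $C_0$, call $(\varphi,\omega)$ \emph{good} if the following hold for both values of $p$:
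\begin{itemize}
\item[(a)] $|F(\frac\alpha{2N},\frac\gamma N)-F(z_0,u_0)|>C_0\beta'$ for all integers $0\le\alpha\le2N$ and $1\le\gamma\le N$ with $(\alpha,\gamma)\ne(\alpha_0,p\gamma_0)$;
\item[(b)] $|\frac i2u_0g'(z_0)+jg(z_0)|>C_0N\beta'$ for all integers $(i,j)\ne(0,0)$ with $|i|\le2N$.
\end{itemize}
Suppose that it is good.
Let $l$ be the first index with $(i,j)=(\tilde\alpha_l-\alpha_l,\tilde\gamma_l-p\gamma_l)\ne(0,0)$.
If there is none, the difference is zero.
If $l=0$, then by (a) the sign is determined by the leading digits, since the others change $F$ by $O(\beta')$.
If $l\ge1$, the mean value theorem gives
\[
F(\tilde z,\tilde u)-F(z,pu)=\frac{\beta^l}N\Big\{\frac i2u_0g'(z_0)+jg(z_0)+O(N\beta')\Big\},
\]
and (b) determines the sign.
In each case the sign is the same for both values of $\beta$.

Fix $\omega$.
In (i) we may assume that $N^2\beta'$ is small.
By Lemma~\ref{lem:trans}(ii) and $u_0\ge1/N$, condition (a) fails with probability at most
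\[
\sum_{(\alpha,\gamma)\ne(\alpha_0,p\gamma_0)}\frac{C\beta'}{|\gamma-p\gamma_0|/N+|\alpha-\alpha_0|/N^2}\le CN^2\beta'\log N .
\]
The variable $\Theta=g'(z_0)/g(z_0)$ is bounded and has a bounded density.
Indeed, adding $t(x_1^2/2-z_0x_1)e_1$ to $\varphi$ leaves $\xi=\varphi'(z_0e_1)e_1$ fixed, and changes $\Theta$ at rate $\langle\xi,e_1\rangle/|\xi|^2\ge2/9$.
Condition (b) holds for $i=0$.
For $i\ne0$ it fails only if $iu_0\Theta/2$ is within $CN\beta'$ of an integer, which has probability at most $CN\beta'(1+N/|i|)$.
Summing over $i$ gives again $CN^2\beta'\log N$.

Now draw $\varphi$, and then draw $\omega$ conditioned on $r(\omega)\le\bar\epsilon$ in the first model, where $\bar\epsilon$ is the radius for $q=q_n$.
Let $t=\frac12\operatorname{ess\,sup}\bar\epsilon$.
The pair $\omega$ has Euclidean length at most $4t$.
Pairs of Euclidean length at most $t$ have probability at most $q_n$, since $\frac32t<\bar\epsilon$ for some $\varphi$.
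Divide the axis into intervals of length $t$, with masses $\pi_j$.
Pairs of length at most $4t$ have probability at most $9\sum_j\pi_j^2\le9q_n$.
So the law of $(\varphi,\omega)$ is dominated by the product of the law of $\varphi$ with a measure of mass at most $9$.
Hence $(\varphi,\omega)$ is good with probability at least $1-CN^2\beta'\log N$.

Let $q$ be the probability of $\{\tilde\omega:r(\tilde\omega)\le r(\omega)\}$ in the first model.
Distances have a continuous distribution, so $q$ is uniform on $(0,q_n)$ and independent of $\varphi$.
On the good event this set of pairs is the same in the second model.
Almost surely $q$ is not the level of a flat piece of either distribution function, so $\epsilon=r(\omega)$ in each model.
The matrices $\bm A_\epsilon$ and $\bm A_{2\epsilon}$ then agree in the two models, for every $n$.
This proves (i).
For linear $\varphi$ the same coupling succeeds with probability one, which proves (ii). \qed

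\paragraph{Proof of Proposition~\ref{prop:rate}:}
Start with a cube inside the unit ball, and subdivide it dyadically.
If $\lfloor jd_j/D\rfloor>\lfloor(j-1)d_j/D\rfloor$, then at level $j$ each cube shares its mass equally among its $2^D$ children.
Otherwise it passes its mass to one child, chosen uniformly and independently.
In the first construction $d_j=d$ for all $j$.
In the second, $d_j=d$ up to level $j_0=\lceil3d^{-1}\log_2n\rceil$, and $d_j=d+1/\log n$ afterwards.

Since $j_0/\log n$ is bounded, every realisation is regular, of dimension $d$ and $d+1/\log n$ respectively, with a constant that depends only on $d$ and $D$.
With probability $1-O(1/n)$ the observations fall in distinct cubes of level $j_0$.
On this event, averaging over the later choices makes them independent and uniform in their cubes, in both constructions.
The two averaged laws of the sample are thus within $O(1/n)$ in total variation, and the claim follows. \qed

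\end{document}
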